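\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,mathpazo}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof of the characterization of own-peak-only iterative
reallocation rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the reallocation of one commodity among agents with single-peaked
preferences, \citet{B23} characterizes the \emph{iterative} rules by the
\emph{own-peak-only} property, the \emph{endowments lower bound}, and two
one-sided monotonicity properties. We give a short proof, in which a procedure
that stops after one step replaces the original recursive construction. The
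original proof takes for granted that the procedure behind an iterative rule is
own-peak-only. We state this assumption, use it only to conclude that the rule
is own-peak-only, and show that this conclusion fails without it.

\vspace{5pt}
\noindent\emph{JEL classification:} D63, D71, D82.
\end{abstract}

\section{Introduction}

This note concerns economies in which a variable set of agents own amounts of a
single commodity that cannot be thrown away. Preferences are single-peaked, and
a reallocation rule redistributes what the agents own. The model is the version
with individual endowments \citep[see][]{KPS97} of the division problem of
\citet{S91}.

\citet[Theorem 1]{B23} describes the rules that have four properties. An agent's
assignment depends on her own preference only through its peak
(\emph{own-peak-only}), and she finds it at least as good as her endowment
(\emph{endowments lower bound}). The other two properties, \emph{one-sided
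endowments monotonicity} and \emph{one-sided population monotonicity}, are
solidarity requirements that go back to \citet{T94,T95}. According to the
theorem, these are the \emph{iterative} rules: those obtained by repeatedly
applying an adjustment function, called a reallocator, in the manner of
\citet{BJN97} and \citet{B15}.

The only earlier proof we know is the original one. It builds the reallocator
from a recursively defined sequence of auxiliary economies, and studies it
through two lemmas and three claims, two of them inductive. Its converse part
relies on the adjustment process coming to rest. Our proof needs neither the
recursion nor the termination of the process. A single comparison of welfare
confines each assignment to an interval (Lemma \ref{bounds}). These bounds allow
the reallocator to go to the final allocation at once and stay there. For the
converse, we recover the same bounds by comparing each economy with one in which
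demand equals supply.

One point about the statement must be made plain. The definition of a
reallocator in \citet{B23} does not say that it is own-peak-only, but the last
sentence of the proof there uses that it is. Theorem \ref{main} makes this
assumption explicit. Without it, the implication ``iterative implies
own-peak-only'' is false (Appendix \ref{app}). We prove all the other
implications of the original statement for the definition exactly as printed.

Some ingredients are borrowed. Lemma \ref{bounds} combines two devices from
Lemmas 1 and 2 of \citet{B23}: moving an endowment to the peak, and changing a
preference while keeping its peak. Lemma \ref{translate} spells out a translation
between welfare and quantities that the original proof also uses. Bounds of the
same form as ours describe the ``simple'' rules of \citet[Lemma 1]{AB24}, with
equal division in place of the endowments; those authors also treat individual
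endowments. No result of these papers is assumed below.

Section \ref{prelim} sets out the model and derives the bounds. Section
\ref{iter} defines iterative rules and proves the characterization. Section
\ref{final} closes with two comments.

\section{Preliminaries}\label{prelim}

\subsection{Model}

Let $\mathcal R$ be the set of complete, transitive, and continuous preferences
on $\mathbb R_+$ that are \textbf{single-peaked}. Thus, each
$R_i\in\mathcal R$, with strict part $P_i$, has a peak
$p_i=p(R_i)\in\mathbb R_+$, and $y\,P_i\,y'$ whenever $y'<y\le p_i$ or
$p_i\le y<y'$. An \textbf{economy} for a nonempty finite set of agents
$N\subset\mathbb N$ is a pair
$e=(R,\omega)\in\mathcal E^N=\mathcal R^N\times\mathbb R^N_+$, where $\omega$
lists the endowments. We write $p=(p_i)_{i\in N}$, and
\[
z(e)=\sum_{i\in N}(p_i-\omega_i)
\]
for the excess demand. A \textbf{subeconomy} of $e$ is its restriction
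$(R_{N'},\omega_{N'})$ to a nonempty set $N'\subseteq N$. A \textbf{reallocation
rule} $\varphi$ selects, for every $N$ and every $e\in\mathcal E^N$, a vector
$\varphi(e)\in\mathbb R^N_+$ with $\sum_i\varphi_i(e)=\sum_i\omega_i$.
Inequalities between vectors hold coordinate by coordinate.

\subsection{Basic properties}

Each property below is required for every $N$ and every
$e=(R,\omega)\in\mathcal E^N$.

\vspace{5pt}\noindent
\textbf{Own-peak-only:} If $i\in N$ and $R_i'\in\mathcal R$ has peak $p_i$, then
$\varphi_i(R_i',R_{-i},\omega)=\varphi_i(e)$.

\vspace{5pt}\noindent
\textbf{Endowments lower bound:} $\varphi_i(e)\,R_i\,\omega_i$ for all $i\in N$.

\vspace{5pt}\noindent
\textbf{One-sided endowments monotonicity:} Let $e'=(R,\omega')$ with
$\omega'\ge\omega$. If $z(e')\ge0$, then $\varphi_i(e')\,R_i\,\varphi_i(e)$ for
all $i\in N$. If $z(e)\le0$, then $\varphi_i(e)\,R_i\,\varphi_i(e')$ for all
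$i\in N$.

\vspace{5pt}\noindent
\textbf{One-sided population monotonicity:} Let $e'\in\mathcal E^{N'}$ be a
subeconomy of $e$ with $z(e)z(e')\ge0$. Then $\varphi_i(e)\,R_i\,\varphi_i(e')$
for all $i\in N'$, or $\varphi_i(e')\,R_i\,\varphi_i(e)$ for all $i\in N'$.

\vspace{5pt}\noindent
We also use Pareto optimality, in its customary same-sided form.

\vspace{5pt}\noindent
\textbf{Efficiency:} $\varphi(e)\le p$ if $z(e)\ge0$, and $\varphi(e)\ge p$ if
$z(e)\le0$.

\vspace{5pt}
Both halves of the characterization go through the following bounds, required
for every economy $e$ and every agent $i$ in it:
\begin{equation}\label{B}
\begin{aligned}
\min\{\omega_i,p_i\}&\le\varphi_i(e)\le p_i &&\text{if } z(e)\ge0,\\
p_i&\le\varphi_i(e)\le\max\{\omega_i,p_i\} &&\text{if } z(e)\le0.
\end{aligned}
\end{equation}
A rule satisfying \eqref{B} is \emph{efficient}. It also meets the
\emph{endowments lower bound}, because $\varphi_i(e)$ lies between $\omega_i$
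and $p_i$.

\begin{lemma}\label{bounds}
The own-peak-only property, the endowments lower bound, and one-sided endowments
monotonicity together imply \eqref{B}.
\end{lemma}

\begin{proof}
Fix $e$ and $i$. Take $a=\min\{\omega_i,p_i\}$ to prove the first line of
\eqref{B}, and $a=\max\{\omega_i,p_i\}$ to prove the second. We must show that
$y=\varphi_i(e)$ lies in the closed interval with endpoints $a$ and $p_i$.

Obtain $e'$ from $e$ by replacing $\omega_i$ with $a$. This weakly lowers an
endowment when $z(e)\ge0$, or weakly raises one when $z(e)\le0$. So
\emph{one-sided endowments monotonicity} and the \emph{endowments lower bound}
give
\[
y\;R_i\;\varphi_i(e')\;R_i\;a.
\]
The same argument applies to any $R_i'\in\mathcal R$ with peak $p_i$, and $y$
stays the same by the \emph{own-peak-only} property. Hence $y\,R_i'\,a$ for
every such $R_i'$.

Suppose $y$ is outside the interval. If $a$ is between $y$ and $p_i$ (possibly
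$a=p_i$), then $a\,P_i\,y$. Otherwise $p_i$ is strictly between $a$ and $y$, and
the tent-shaped utility function with peak $p_i$ and values $0,-1,-2$ at
$p_i,a,y$ ranks $a$ above $y$. Either way we have a contradiction.
\end{proof}

\section{Iterative reallocation rules}\label{iter}

\subsection{Definition}

A \textbf{net trade} for $e=(R,\omega)\in\mathcal E^N$ is a vector
$q\in\mathbb R^N$ with $\sum_iq_i=0$ and $\omega+q\ge0$. Consider a function $g$
that takes each pair $(q,e)$, where $q$ is a net trade for $e$, to a pair
$(q',e)$ of the same kind. Starting from $q^0=0$, let $(q^t,e)=g(q^{t-1},e)$.
The holdings at stage $t$ are $x^t=\omega+q^t$, and the rule \textbf{induced} by
$g$ is $\varphi^g(e)=x^{|N|-1}$. The following is Definitions 1 and 2 of
\citet{B23}, written in terms of holdings.

\begin{definition}\label{def}
The function $g$ is an \textbf{iterative reallocator} if, with
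$\varphi=\varphi^g$, the following hold for every $N$, every
$e=(R,\omega)\in\mathcal E^N$, every $i\in N$, and every $t\ge1$.
\begin{enumerate}[(i)]
\item If $z(e)\ge0$ and $x_i^{t-1}\ge p_i$, or if $z(e)<0$ and
$x_i^{t-1}\le p_i$, then $x_i^t=p_i$.
\item If $z(e)\ge0$ and $x_i^{t-1}<p_i$, then $x_i^t\ge x_i^{t-1}$. If $z(e)<0$
and $x_i^{t-1}>p_i$, then $x_i^t\le x_i^{t-1}$.
\item Let $e'=(R,\omega')$ with $\omega'\ge\omega$. If $z(e)\le0$ or
$z(e')\ge0$, then $\varphi(e')\ge\varphi(e)$.
\item Let $e'\in\mathcal E^{N'}$ be a subeconomy of $e$ with $z(e)z(e')\ge0$.
Then
\[
[\varphi_j(e')-\varphi_j(e)]\,[\varphi_k(e')-\varphi_k(e)]\ge0
\quad\text{for all } j,k\in N'.
\]
\end{enumerate}
A rule is \textbf{iterative} if some iterative reallocator induces it.
\end{definition}

We call $g$ \textbf{own-peak-only} if no agent's holdings $x_i^1,x_i^2,\dots$
change when her preference is replaced by another one with the same peak.

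Conditions (iii) and (iv) mention only $\varphi$, so they make sense for any
rule.

\begin{lemma}\label{translate}
For an efficient rule, one-sided endowments monotonicity is equivalent to (iii),
and one-sided population monotonicity is equivalent to (iv).
\end{lemma}

\begin{proof}
These four conditions compare only economies $e,e'$ whose excess demands are
both nonnegative or both nonpositive (note that $\omega'\ge\omega$ gives
$z(e')\le z(e)$). In the first case, $\varphi_i(e)$ and $\varphi_i(e')$ are at
most $p_i$, so $R_i$ orders them as $\ge$ does. In the second case they are at
least $p_i$, so $R_i$ orders them as $\le$ does. This substitution turns
\emph{one-sided endowments monotonicity} into (iii). It turns \emph{one-sided
population monotonicity} into the statement that the differences
$\varphi_i(e')-\varphi_i(e)$, $i\in N'$, are all nonnegative or all nonpositive,
which is (iv).
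\end{proof}

\subsection{Characterization}

\begin{theorem}[\citealp{B23}]\label{main}
The rules that satisfy the own-peak-only property, the endowments lower bound,
one-sided endowments monotonicity, and one-sided population monotonicity are
exactly those induced by own-peak-only iterative reallocators. The last three
properties hold for every iterative rule, whether or not its reallocator is
own-peak-only.
\end{theorem}

\begin{proof}
($\Longrightarrow$) Suppose $\varphi$ has the four properties. It satisfies
\eqref{B} by Lemma \ref{bounds}, and therefore (iii) and (iv) by Lemma
\ref{translate}. Define, regardless of $q$,
\begin{equation}\label{g}
g(q,e)=(\varphi(e)-\omega,\;e).
\end{equation}
Then $x^0=\omega$ and $x^t=\varphi(e)$ for all $t\ge1$. So $g$ is
\emph{own-peak-only} and induces $\varphi$ (if $|N|=1$, feasibility gives
$\varphi(e)=\omega=x^0$).

Only (i) and (ii) remain. Since $x_i^{t-1}$ equals $\omega_i$ or $\varphi_i(e)$,
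the bounds \eqref{B} give
\[
\min\{x_i^{t-1},p_i\}\le x_i^t\le p_i\ \text{ if } z(e)\ge0,
\qquad
p_i\le x_i^t\le\max\{x_i^{t-1},p_i\}\ \text{ if } z(e)<0.
\]
When the minimum or maximum is $p_i$, this yields (i). Otherwise it yields (ii).

\vspace{5pt}\noindent
($\Longleftarrow$) Let $\varphi$ be induced by any iterative reallocator $g$. If
$g$ is \emph{own-peak-only}, so is $\varphi$. For the other three properties it
suffices to prove \eqref{B}, which gives the \emph{endowments lower bound} and,
through Lemma \ref{translate}, both monotonicity properties. With one agent,
$\varphi(e)=\omega$ satisfies \eqref{B}, so let $|N|\ge2$.

By (i) and (ii), each step either puts an agent at her peak or moves her holding
weakly up (if $z(e)\ge0$) or weakly down (if $z(e)<0$). Therefore
\begin{equation}\label{half}
\varphi_i(e)\ge\min\{\omega_i,p_i\}\ \text{ if } z(e)\ge0,
\qquad
\varphi_i(e)\le\max\{\omega_i,p_i\}\ \text{ if } z(e)<0.
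\end{equation}

Suppose $z(e)=0$. If $\omega_i\ge p_i$, then $\varphi_i(e)=p_i$ by (i). If
$\omega_i<p_i$, raise $\omega_i$ to $p_i$. The new economy $e'$ has $z(e')<0$,
so $\varphi_i(e)\le\varphi_i(e')\le p_i$ by (iii) and \eqref{half}. Thus
$\varphi(e)\le p$. The two vectors have the same sum, so $\varphi(e)=p$.

If $z(e)>0$, raise endowments until the excess demand is zero. There the rule
selects $p$, so (iii) gives $\varphi(e)\le p$. If $z(e)<0$, scale endowments
down until the excess demand is zero, and (iii) gives $\varphi(e)\ge p$.
Together with \eqref{half}, this proves \eqref{B}.
\end{proof}

\begin{remark}\label{static}
The check that \eqref{g} is an iterative reallocator used only \eqref{B}, (iii),
and (iv). So the proof also shows that a rule is iterative if and only if it
satisfies \eqref{B}, (iii), and (iv).
\end{remark}

\section{Final comments}\label{final}

By Remark \ref{static} and its proof, every iterative rule is induced by a
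reallocator that stops after one step. A procedure with several steps can be a
useful way to compute a particular rule, but allowing several steps does not
enlarge the family.

Formula \eqref{g} also avoids a difficulty in the recursive construction of
\citet{B23}. That construction sets $q^t=\varphi(e^t)-\omega$ for auxiliary
economies $e^t$ whose total endowment can differ from that of $e$. For
$\omega=(1,0)$ and $p=(0,2)$, the endowments in $e^1$ are $(0,0)$, so
$q^1=(-1,0)$, which is not a net trade. In \eqref{g}, feasibility is automatic.

\appendix

\section{Independence of the own-peak-only property}\label{app}

This appendix is not used in the proof of Theorem \ref{main}. It exhibits a rule
that is iterative in the sense of Definition \ref{def} and is not
\emph{own-peak-only}. The rule is the uniform reallocation rule
\citep[see][]{KPS97}, modified by weights that depend on preferences. Let
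$w_i=2$ if $7\,P_i\,0$, and $w_i=1$ otherwise.

\vspace{5pt}\noindent
\textbf{Reallocation rule $\boldsymbol\psi$:}
\[
\psi_i(e)=
\begin{cases}
\min\{p_i,\ \omega_i+\lambda(e)w_i\}&\text{if } z(e)\ge0,\\
\max\{p_i,\ \omega_i-\lambda(e)w_i\}&\text{if } z(e)\le0,
\end{cases}
\]
where $\lambda(e)$ is the least nonnegative zero of, respectively,
\[
F_e(\lambda)=\sum_{i\in N}\min\{p_i-\omega_i,\lambda w_i\}
\quad\text{or}\quad
G_e(\lambda)=\sum_{i\in N}\min\{\omega_i-p_i,\lambda w_i\}.
\]
The relevant function is continuous and nondecreasing, is at most $0$ at
$\lambda=0$, and equals $|z(e)|$ for large $\lambda$. So $\lambda(e)$ exists,
and it makes $\psi(e)$ feasible. When $z(e)=0$, both formulas give $p$ by
feasibility, and either may be used.

The bounds \eqref{B} hold because $\lambda(e)\ge0$. Condition (iv) holds because
the same formula applies to $e$ and $e'$, and a change in $\lambda$ moves all
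assignments weakly in one direction. For (iii), let $e'=(R,\omega')$ with
$\omega'\ge\omega$. If $z(e')\ge0$, the first formula applies to both economies,
and $F_{e'}\le F_e$ gives $\lambda(e')\ge\lambda(e)$. If $z(e)\le0$, the second
applies to both, and $G_{e'}\ge G_e$ gives $\lambda(e')\le\lambda(e)$. In each
case $\psi(e')\ge\psi(e)$. By Remark \ref{static}, $\psi$ is iterative.

\begin{example}
Let $N=\{1,2,3\}$, $\omega=(3,0,0)$, and $p=(0,3,3)$, with utility functions
$-|y-p_i|$. All weights equal $1$, and $\psi$ selects $(0,\frac32,\frac32)$. Now
give agent 2 the utility function $\min\{y-3,(3-y)/2\}$. Her peak is still $3$,
but she prefers $7$ to $0$. Her weight becomes $2$, and $\psi$ selects
$(0,2,1)$. Hence $\psi$ is not \emph{own-peak-only}.\hfill$\Diamond$
\end{example}

By Theorem \ref{main}, $\psi$ satisfies the other three properties. The
\emph{own-peak-only} property is therefore independent of them, which answers a
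question left open in Appendix A of \citet{B23}.

\end{document}
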